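\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Counting the Newton Polytopes of Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pachter and Sturmfels attach a Newton polytope to every observation of length $n$ from a homogeneous hidden Markov model. It records the score of the best explanation as a function of the unnormalized parameters. We ask how many of these polytopes are different. For two hidden states and two output letters the answer is $\exp(\Theta(n^{8/9}))$. The polytope can therefore be stored in far fewer bits than the observation, and the exponent $8/9$ is optimal. For three or more hidden states the answer is $\exp(\Theta(n))$, over every fixed alphabet with at least two letters.
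\end{abstract}

\section{Observations, Polytopes, and Information}

Pachter and Sturmfels \cite{PS} showed that parametric inference for an observation is governed by the Newton polytope of its coordinate polynomial. We measure how much of the observation this polytope retains. For homogeneous hidden Markov models (HMMs) of length $n$, there are three findings:

\textbf{(a) With at least two hidden states, the polynomial determines the observation.}

\textbf{(b) In the binary HMM, naming the polytope takes $\Theta(n^{8/9})$ bits.}

\textbf{(c) With at least three hidden states, naming the polytope takes $\Theta(n)$ bits.}

The model has $k$ hidden states and $l\ge2$ output letters. The \emph{coordinate polynomial} of an observation $\sigma$ is
\[
f_\sigma=\sum_h t_{h_1\sigma_1}s_{h_1h_2}t_{h_2\sigma_2}\cdots s_{h_{n-1}h_n}t_{h_n\sigma_n},
\]
where $h$ runs over the $k^n$ hidden sequences. As in \cite[\S2]{PS}, the parameters are independent unknowns, with no condition on row sums. The support function of the Newton polytope $NP(f_\sigma)$ is the \emph{Viterbi score}
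\[
G_\sigma(U,V)=\max_h\Bigl(\sum_i u_{h_ih_{i+1}}+\sum_i v_{h_i\sigma_i}\Bigr).
\]
Up to signs, this is the coordinate $g_\sigma$ of the tropical morphism in \cite{PS}. The polytope and the score determine each other. They give the decomposition of parameter space into cones, though not the hidden sequences that label the cones.

Statement (a) is elementary. The monomials of the hidden sequences $0\cdots01\cdots1$ can be recognized in $f_\sigma$, and they list the letter counts of all prefixes of $\sigma$. Any loss of information thus occurs in passing to the convex hull.

Two estimates in \cite[\S4]{PS} lead us to ask how large the loss is. Corollary~10 there treats the model as a Minkowski sum of $l^n$ polytopes, one for each observation. Corollary~8 bounds the size of one polytope, by $O(n^{10/3})$ vertices in the binary case. The corresponding questions are:
\begin{enumerate}
\item[1.] How far can the list of $l^n$ polytopes be shortened by removing repetitions?
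\item[2.] How many bits are needed, in the worst case, to store one polytope, if any encoding is allowed?
\end{enumerate}
Let $N_{k,l}(n)$ be the number of distinct polytopes $NP(f_\sigma)$. This number answers Problem~1, and its binary logarithm answers Problem~2. Statements (b) and (c) are the following theorems.

\begin{thm}\label{binary}
There are constants $c,C>0$ such that, for all large $n$,
\[
\exp(c\,n^{8/9})\le N_{2,2}(n)\le\exp(C\,n^{8/9}).
\]
\end{thm}

\begin{thm}\label{three}
There is a constant $c>0$ such that $N_{k,l}(n)\ge 2^{cn}$ for all $k\ge3$, $l\ge2$ and all large $n$.
\end{thm}

Earlier work on these polytopes has mostly counted vertices. Notably, Elizalde and Woods \cite{EW} proved that their Minkowski sum has only polynomially many. The results closest to Problem~1 come from semigroup theory. The score $G_\sigma$ is computed by a product of tropical $k\times k$ matrices, one for each letter after the first, so an identity of tropical matrices produces observations with equal polytopes.

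\begin{ex}\rm
Let $w=00111100$. The identity of Izhakian and Margolis \cite{IM} for $2\times2$ matrices shows that $0\,w\,0011\,w$ and $0\,w\,1100\,w$ have the same Newton polytope in the binary HMM. \qed
\end{ex}

Shitov \cite{Sh} found an identity for $k=3$, and Izhakian and Merlet \cite{IMe} found one for every $k$. The lexicographically first observation with a given polytope avoids one side of the identity after its first letter. This gives $N_{k,2}(n)=O((2-\varepsilon_k)^n)$ for some $\varepsilon_k>0$. For triangular matrices, Daviaud, Johnson and Kambites \cite{DJK} and Johnson and Tran \cite{JT} characterize identities by tropical polynomials and lattice polytopes. For two letters and $k=2$ these are polygons, and counting them gives $N_{2,2}(n)\ge\exp(cn^{2/3})$. We know of no better bounds in the literature.

Section 2 translates the binary HMM into the geometry of a lattice path. Sections 3 and 4 prove the two halves of Theorem~\ref{binary}. Section 5 proves Theorem~\ref{three} and can be read independently. We write $x_+=\max(x,0)$.

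\section{Geometric Representation of the Binary Model}

Let $k=l=2$ and $n=m+2\ge3$, and number the positions $0,\ldots,m+1$. The observation defines a lattice path
\[
S_t=(t,y_t),\qquad y_t=\sigma_1+\cdots+\sigma_t\qquad(0\le t\le m).
\]
A \emph{chord vector} is a vector $p\in\mathbf Z^2$ with $|p_2|\le|p_1|$. Its \emph{length} is $|p_1|$, and its \emph{height} at slope $\theta$ is $p_2-\theta p_1$. There are $O(x^2)$ chord vectors of length at most $x\ge1$. The heights along the path form the sequence $z^\theta_t=y_t-\theta t$.

For a real sequence $z=(z_0,\ldots,z_m)$, states $a,b\in\{0,1\}$ and a real number $J$, put
\[
F_{ab}(z,J)=\max\Bigl\{\sum_{t=1}^m h_t(z_t-z_{t-1})-J\,{\rm up}(h)\ :\ h\in\{0,1\}^{m+2},\ h_0=a,\ h_{m+1}=b\Bigr\},
\]
where ${\rm up}(h)$ counts the transitions $0\to1$. We extend $z$ by two \emph{sentinels}. The entry $z_{-1}$ is $+\infty$ if $a=0$ and $-\infty$ if $a=1$. The entry $z_{m+1}$ is $-\infty$ if $b=0$ and $+\infty$ if $b=1$.

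Suppose that $z_0,\ldots,z_m$ are distinct. A \emph{bar} is a pair $(s,t)$ of indices in $[0,m]$ with $z_s<z_t$ such that
\begin{itemize}
\item all entries between positions $s$ and $t$ lie in $[z_s,z_t]$;
\item moving from $t$ away from $s$, the first entry outside $[z_s,z_t]$ is below $z_s$;
\item moving from $s$ away from $t$, the first entry outside $[z_s,z_t]$ is above $z_t$.
\end{itemize}
We call $s$ the \emph{bottom} and $t$ the \emph{top}. Either may come first.

Bars are the persistence pairs of $z$, in the window description of \cite{BCES}. The next formula is a version of the known relation between such pairs and truncated variation (compare \cite{Lo}). We prove it with the deletion rules of rainflow counting \cite{BS}.

\begin{prop}\label{formula}
If the entries of $z$ are distinct, then each index lies in at most one bar, and for $J>0$,
\[
F_{ab}(z,J)=e_{ab}+\sum_{{\rm bars}\ (s,t)}(z_t-z_s-J)_+ .
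\]
Here $e_{00}=0$, $e_{11}=z_m-z_0$, $e_{10}=\max z-z_0$ and $e_{01}=z_m-\min z-J$, with extrema taken over $[0,m]$.
\end{prop}

\begin{proof}
Let $T(x)=\bigl(\begin{smallmatrix}0&-x-J\\x&0\end{smallmatrix}\bigr)$, and multiply matrices in $(\max,+)$ arithmetic. Summation by parts gives
\[
F_{ab}=bz_m-az_0+\bigl(T(z_0)\cdots T(z_m)\bigr)_{ab}.
\]
This entry does not change if we include factors for the sentinels, regarded as finite numbers of very large absolute value. For $x\le y'\le y\le x'$, comparison of the four entries shows that
\begin{equation}\label{delete}
T(x)T(y)T(y')T(x')=(|y-y'|-J)_++T(x)T(x').
\end{equation}
The substitution $x\mapsto-x-J$ exchanges the two states, so (\ref{delete}) also holds with all inequalities reversed. Moreover $T(y)T(y)=T(y)$. Hence we may delete an entry that lies between its two neighbors $x,x'$ without changing the product. We may also delete a pair $y,y'$ as in (\ref{delete}), which lowers the product by $(|y-y'|-J)_+$.

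Neither deletion affects whether two surviving indices form a bar. Indeed, suppose that a scan reaches $x$ while inside $[z_s,z_t]$ and exits at a deleted entry. Then $x'$ lies outside on the same side. The same holds with $x$ and $x'$ exchanged.

Tops are local maxima and bottoms are local minima, so an entry deleted singly lies in no bar. A deleted pair is a bar, and its entries lie in no other bar. To see this, take $x<y'<y<x'$ and another bar with top $y$. If its bottom is above $y'$, both neighbors of $y$ are out of range, which is impossible. If its bottom is below $y'$, it lies on the side of $x$, and the scan from $y$ away from it exits upward at $x'$, which is also impossible. The other cases are symmetric.

When no single deletion is possible, the sequence zigzags. If it still has two finite entries, the adjacent finite pair with the smallest difference can be deleted. The process ends with no finite entry if $a=b$, with $\max z$ if $(a,b)=(1,0)$, and with $\min z$ if $(a,b)=(0,1)$. This gives the stated values of $e_{ab}$.
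\end{proof}

For irrational $\theta$, collect the bars of $z^\theta$ in the formal sum
\[
\mu^{ab}_\theta=\sum_{{\rm bars}\ (s,t)}[S_t-S_s]\ \in\ \mathbf Z[\mathbf Z^2].
\]
This family is an algebraic form of a vineyard \cite{CEM}. It changes only at slopes of chords of the path, which are fractions in $[0,1]$ with denominator at most $m$. For rational $\theta\in(0,1)$ we define the \emph{jump} $\Delta^{ab}_\theta=\mu^{ab}_{\theta+}-\mu^{ab}_{\theta-}$.

\begin{ex}\label{running}\rm
Let $\sigma_1\sigma_2\sigma_3\sigma_4=1101$ and $a=b=0$. The bars are $(3,2)$ and $(0,4)$ for $0<\theta<1/2$. They are $(3,4)$ and $(0,2)$ for $1/2<\theta<1$. The only nonzero jump is
\[
\Delta^{00}_{1/2}=[(1,1)]-[(-1,0)]+[(2,2)]-[(4,3)].
\]
\end{ex}

\begin{prop}\label{reduce}
The polytope $NP(f_\sigma)$ is determined by the jumps $\Delta^{ab}_\theta$, together with side data that take at most $\exp(O(n^{2/3}\log n))$ values.
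\end{prop}

\begin{proof}
Put $J=u_{00}+u_{11}-u_{01}-u_{10}$. The score of $h$ equals
\[
\sum_{t=1}^m h_t(\xi\sigma_t+\eta)-J\,{\rm up}(h)
\]
plus terms that depend on $(h,\sigma)$ only through $h_0,h_{m+1},\sigma_0,\sigma_{m+1},y_m$. Here $\xi$ and $\eta$ are linear forms in the parameters. We record $\sigma_0$, $\sigma_{m+1}$ and $y_m$. Complementing $h$ reverses the signs of $\xi$ and $\eta$, up to known terms. By scaling and continuity, it suffices to determine $F_{ab}(z^\theta,J)$ for irrational $\theta$ and $J\ne0$.

We shall use the following count twice. A multiset of $O(n)$ integers whose absolute values sum to $O(n)$ has $O(\sqrt n)$ distinct elements. So there are only $\exp(O(\sqrt n\log n))$ such multisets.

\emph{The case $J>0$.} Record the convex hull of the path. It has $O(n^{2/3})$ vertices, as does every lattice polygon in $[0,n]^2$ \cite{An}. The hull determines $e_{ab}$. It also determines $\mu^{ab}_\theta$ for $\theta\notin[0,1]$, where $z^\theta$ is monotone.

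For small $\theta>0$, each run of zeros between two ones gives a bar. After deleting these bars and all entries lying between their neighbors, only positions $0$, $m$ and the inner ends of the initial and final runs of zeros can remain. So $\mu^{ab}_{0+}$ is determined by the lengths of those two runs and the multiset of the other lengths of zero runs, which we record. The jumps now give $\mu^{ab}_\theta$ on $(0,1)$, and Proposition~\ref{formula} gives $F_{ab}$.

\emph{The case $J<0$.} Complement $h_t$ at every odd $t$. This exchanges changes of state with repetitions. Up to terms determined by $y_m$ and $w_m$, and a change of boundary states, we obtain $F_{ab}(\tilde z,-J)$ for
\[
\tilde z_t=w_t+\theta\chi_t,\qquad w_t=\sum_{i=1}^t(-1)^i\sigma_i,\qquad \chi_t=t\bmod2 .
\]
Break ties by adding $\varepsilon t$, and let $\varepsilon\to0+$. Record $w_m$ and the extreme values of $w$ on each parity class. These determine $e_{ab}$.

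The set of bars is constant for $0<\theta<1$, because the order of the entries is constant there. It is also constant for $\theta<0$ and for $\theta>1$. In these ranges $\tilde z$ zigzags, so tops have one parity and bottoms the other. A scan can exit upward only at an index of the parity of the top or at a sentinel, and similarly downward. Thus only comparisons within a parity class matter, and they do not involve $\theta$.

For each of the three ranges, record the multiset of pairs $(w_t-w_s,\chi_t-\chi_s)$ over all bars. This determines $F_{ab}$. Letting $J\to0$ in Proposition~\ref{formula} shows that the heights of the bars sum to at most twice the total variation of the sequence. At $\theta=-1,\frac12,2$ this gives $\sum|w_t-w_s|=O(n)$, so the count above applies.
\end{proof}

\section{Many Polytopes from Farey Fractions}

We prove the lower bound in Theorem~\ref{binary}. The building block is the convex lattice polygon of Jarn\'{\i}k \cite{Ja}, whose edges are the short primitive vectors. Such polygons also underlie the lower bounds for parametric alignment in \cite{Vi}. Omitting edges from a polygon of length $L$ stores about $L^{2/3}$ bits. We show that $L^2$ such polygons can be read simultaneously, although the score does not reveal their order.

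Let $R$ be a large integer and $L=R^3$. Let $\theta_1>\cdots>\theta_r$ be the reduced fractions $\theta_j=a_j/b_j$ in $(\frac14,\frac12)$ with $b_j\le R$. Then $r=\Theta(R^2)$ and $\sum b_j\le L$. Put $q_j=(b_j,a_j)$ and $\omega_j=0^{b_j-a_j}1^{a_j}$. A \emph{cap} is a word
\[
1^x\,(01)^{x'}\prod_{j\in X}\omega_j,\qquad L\le x<2L,\quad 0\le x'<L,\quad X\subseteq\{1,\ldots,r\},
\]
with factors in order of increasing $j$. Its length is at most $5L$. Choose one cap for each of the $L^2$ pairs $(x,x')$. Precede each cap by $0^{24L}$, concatenate, and pad with zeros. This gives an observation $\sigma$ of any prescribed length $n\ge29R^9$.

Fix an irrational $\theta\in(\frac14,\frac12)$. Give the letters $1$ and $0$ the weights $1-\theta$ and $-\theta$. The \emph{ascent} of a cap is its prefix consisting of $1^x(01)^{x'}$ and the factors $\omega_j$ with $\theta_j>\theta$. The weight $H$ of the ascent is the height of the vector
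\begin{equation}\label{ascent}
x(1,1)+x'(2,1)+\sum_{j\in X,\ \theta_j>\theta}q_j .
\end{equation}

\begin{prop}\label{read}
For each such $\theta$, the polytope $NP(f_\sigma)$ determines the multiset of the $L^2$ vectors {\rm(\ref{ascent})}.
\end{prop}

\begin{proof}
Each piece $1$, $01$ or $\omega_j$ of a cap consists of zeros followed by ones and has length at most $R$. The pieces of the ascent have positive weight, and the remaining pieces have negative weight. It follows that all factors of the ascent weigh at least $-R$, and that its prefixes and suffixes have nonnegative weight. All factors of the remainder weigh at most $R$, and its prefixes have nonpositive weight. So the ascent is the heaviest factor of the cap, and $H\ge L/2>R$.

Take $u_{01}=-J$ with $J>R$, take $v_{10}=-\theta$ and $v_{11}=1-\theta$, and set the other parameters to zero. The score of $h$ is the total weight under its runs of ones, minus $J$ for each run that does not start at the first position.

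Let $h$ be optimal. Every nonempty prefix of $\sigma$ has negative weight, so no run starts at the first position. No run has a prefix or suffix of negative weight. Since $0^{24L}$ weighs less than $-6L$, each run lies inside a cap. Each run weighs at least $J$, so it starts in the ascent. Two runs in one cap could then be merged at a profit of at least $J-R$. Therefore
\[
G_\sigma=\sum_{\rm caps}(H-J)_+\qquad(J>R).
\]
This function of $J$ determines the multiset of heights $H$. As $\theta$ is irrational, a height determines its vector.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{binary}]
Choose the $L^2$ sets $X$ independently and uniformly at random. Let $\pi_j$ be the multiset (\ref{ascent}) for $\theta$ slightly below $\theta_j$. Let $\pi_0$ consist of the $L^2$ distinct starting points $x(1,1)+x'(2,1)$. To pass from $\pi_{j-1}$ to $\pi_j$, each point moves by $q_j$ with probability $\frac12$.

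At any stage, the difference between the displacements of two points has a law that does not depend on the pair. The starting points are distinct, so the expected number of other points coinciding with a given one is at most $1$. The squares of the multiplicities in $\pi_j$ therefore have expected sum at most $2L^2$. By the inequalities of Cauchy--Schwarz and Jensen, the expected number of occupied sites is at least $L^2/2$.

Condition on all choices with index less than $j$. Multiplication by $[q_j]-[0]$ is injective on $\mathbf Z[\mathbf Z^2]$, so $\pi_j$ determines how many points left each occupied site. These numbers are independent binomial variables, each with at least one bit of entropy. By the chain rule, $(\pi_1,\ldots,\pi_r)$ has at least $rL^2/2$ bits of entropy. Proposition~\ref{read} gives
\[
\log_2N_{2,2}(n)\ge rL^2/2=\Omega(R^8).
\]
Now take $R=\lfloor(n/29)^{1/9}\rfloor$.
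\end{proof}

\section{Jumps and their Complexity}

The construction above uses about $n/R$ changes of bars, at slopes with denominator about $R$, and the bars have length about $R^3$. We now show that this balance is optimal. Fix $a$ and $b$ and drop them from the notation.

Let $\theta\in(0,1)$ be rational with denominator ${\rm den}(\theta)$, and put $z=z^\theta$. Adjacent entries of $z$ differ, and the distance between equal entries is a multiple of ${\rm den}(\theta)$. A \emph{corridor} consists of two levels $\alpha<\beta$ and a maximal interval $I\subseteq[0,m]$ on which $\alpha\le z\le\beta$.

An index $x\in I$ with $z_x=\beta$ is a \emph{top contact} if, in each direction from $x$, the sequence reaches a value $\le\alpha$ before any value $>\beta$. An index $x\in I$ with $z_x=\alpha$ is a \emph{bottom contact} if, in each direction, it reaches a value $\ge\beta$ before any value $<\alpha$. Sentinels count as values. A contact is \emph{inner} if it is neither the first nor the last contact of its corridor. A \emph{crossing} is a pair of consecutive contacts of opposite kinds. We note two consequences of the definitions.
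\begin{enumerate}
\item[(i)] Every index of value $\alpha$ or $\beta$ that lies between two contacts is itself a contact.
\item[(ii)] For fixed $\theta$, each index is an end of at most two crossings, over all corridors.
\end{enumerate}
For (ii), let $x$ be the left end of a crossing, say a top contact. By (i) and the definition of a bottom contact, $\alpha$ is the least value between $x$ and the next entry $\ge z_x$. This determines the corridor and the crossing. The other cases are the same.

A corridor is \emph{active} if it has at least three contacts, including both kinds. Every crossing of an active corridor has an inner end. In Example~\ref{running} we have $z^{1/2}=(0,\frac12,1,\frac12,1)$, and there are two active corridors. One has levels $\frac12,1$ and contacts $2,3,4$. The other has levels $0,1$ and contacts $0,2,4$.

\begin{prop}\label{corridors}
Every bar at $\theta+$ or $\theta-$ joins two opposite contacts of a corridor at $\theta$. In each corridor and on each side of $\theta$, at most one such bar is not a crossing. Only active corridors contribute to $\Delta_\theta$.
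\end{prop}

\begin{proof}
Let $(s,t)$ be a bar of $z^{\theta\pm\varepsilon}$ for all small $\varepsilon>0$. Since adjacent entries of $z$ differ, $z_s<z_t$. Letting $\varepsilon\to0$ in the definition of a bar shows that $s$ and $t$ are contacts for the levels $\alpha=z_s$ and $\beta=z_t$.

At $\theta+$, the earlier of two tied entries becomes the higher one. If $s<t$, a contact between them would leave the range of the bar, so the bar is a crossing. If $t<s$, no index of $I$ to the left of $t$ is lower than $s$ at $\theta+$. Hence none of them may be higher than $t$, and $t$ is the first index of $I$ with value $\beta$. Likewise $s$ is the last index of $I$ with value $\alpha$. The side $\theta-$ is the mirror image.

Finally, suppose that the only contacts are a bottom $s$ and a top $t$, say with $s<t$. By (i), the entries between them lie in $(\alpha,\beta)$. Let $u>t$ be the first index with $z_u\le\alpha$. No entry between $t$ and $u$ equals $\beta$, since it would be a contact. If $z_u=\alpha$, then $u$ is not a contact, so to its right the sequence drops below $\alpha$ before reaching $\beta$. In either case, the entries after $t$ stay strictly below $\beta$ until one is strictly below $\alpha$. The symmetric statement holds before $s$. These strict inequalities persist near $\theta$. So $(s,t)$ is a bar on both sides, and it cancels in $\Delta_\theta$.
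\end{proof}

A \emph{term} is a bar at $\theta+$ or $\theta-$ that belongs to an active corridor. Its \emph{type} consists of $\theta$, the side, and the vector $p=S_t-S_s$. The multiset of types determines all the jumps. A type is \emph{$\rho$-small} if ${\rm den}(\theta)\le\rho^3$, the length of $p$ is at most $\rho^3$, and at least one of the following holds:
\begin{itemize}
\item ${\rm den}(\theta)\le\rho$;
\item some chord vector $\bar p$ of length at most $\rho$ has the same height as $p$ at $\theta$.
\end{itemize}

\begin{prop}\label{count}
Let $\rho\ge2$ be a power of two. There are $O(\rho^8)$ types that are $\rho$-small. Every observation has $O(n/\rho)$ terms, over all slopes, whose type is not $\rho$-small.
\end{prop}

\begin{proof}[Proof of the upper bound in Theorem~\ref{binary}]
Group the terms by the least power of two $\rho\ge2$ for which their type is $\rho$-small. Always $\rho\le2n$. There are $O(n^3)$ terms in all, so the group $\rho=2$ has only polynomially many possible multisets of types. For $\rho\ge4$, the group has at most $Y=\lceil Cn/\rho\rceil$ terms, of at most $X=\lceil C\rho^8\rceil$ types. If $\rho=2^in^{1/9}$, the logarithm of the number of possible multisets is at most
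\[
\log\binom{X+Y}{X}\le\min(X,Y)\log\frac{e(X+Y)}{\min(X,Y)}=O\bigl((1+|i|)\,2^{-|i|}\,n^{8/9}\bigr).
\]
The values of $i$ differ by integers, so these bounds sum to $O(n^{8/9})$. Apply this to the four pairs $(a,b)$ and use Proposition~\ref{reduce}.
\end{proof}

Proposition~\ref{count} rests on two facts about tilting a path.

\begin{prop}\label{pivot}
Let $W\subseteq[0,m]$ be an interval. There is at most one $\theta$ for which the maximum of $z^\theta$ on $W$ is attained at a unique index and that index is an inner top contact. The same holds for minima and inner bottom contacts.
\end{prop}

\begin{proof}
In each direction from an inner top contact, the sequence returns to a value $\ge\beta$ before dropping below $\alpha$. Indeed, there is another contact in that direction. It is either a top contact, or a bottom contact beyond which such a return occurs.

Suppose that $\theta<\theta'$ both qualify, with contacts $x,x'$ in corridors of heights $d,d'$. Subtract constants from $z^\theta$ and $z^{\theta'}$ to obtain $z$ and $z'$ with $z_x=z'_{x'}=0$. The function $z'-z$ is strictly decreasing on $[0,m]$, nonnegative at $x'$, and nonpositive at $x$. Thus $x'\le x$, and $z'>z$ to the left of $x'$, while $z'<z$ to the right of $x$.

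Let $i<x$ be the last index with $z_i\ge0$. Then $z\ge-d$ on $(i,x]$. The index $i$ lies to the left of $W$, so $z'_i>0$. This also holds if $i$ is a sentinel. Since $x'$ is a top contact, some $u\in(i,x')$ has $z'_u\le-d'$. Hence $-d'\ge z'_u>z_u\ge-d$, that is, $d'<d$.

The same argument on the right, with $z$ and $z'$ exchanged, gives $d<d'$. This is a contradiction. The statement for minima is symmetric.
\end{proof}

\begin{prop}\label{long}
Let $\rho\ge2$ be a power of two, and let $\Omega\subset(0,1)$ be a set of irrational slopes at mutual distances at least $\rho^{-2}$. The sequences $z^\theta$ with $\theta\in\Omega$ have altogether $O(n/\rho)$ bars of length greater than $\rho^3$.
\end{prop}

\begin{proof}
Put $L=\rho^3/2$. It suffices to show, for each $j\ge0$, that $O(\rho^2)$ of these bars have their right end in $[(j+1)L,(j+2)L)$. Their left ends precede $jL$. Move the origin to $jL$, so that the right ends lie in $[L,2L)$.

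Call $t>0$ a \emph{record} if $z_t^\theta$ is the maximum or the minimum on $[0,t]$. Call a record a \emph{turning point} if the next record, when there is one, is of the opposite kind. By the definition of a bar, each of our right ends is a turning point. We therefore count turning points.

For a given $\theta$, let $t_1<t_2<\cdots$ be those in $[L,2L)$. They alternate in kind. We may discard the first two, because $|\Omega|\le\rho^2+1$. The \emph{swing} $|z^\theta_{t_i}-z^\theta_{t_{i-1}}|$ equals the oscillation (maximum minus minimum) of $z^\theta$ on $[0,t_i]$. Let $w(t)$ be the least oscillation on $[0,t]$ over all real slopes. This function is nondecreasing and does not depend on $\theta$. Let $\theta_0$ be the slope of the chord from $S_0$ to $S_L$. We claim that, for $i\ge3$,
\begin{equation}\label{swing}
t_i-t_{i-1}\ \ge\ w(t_i)\ \ge\ L\,|\theta-\theta_0|.
\end{equation}
The first inequality holds because the steps of $z^\theta$ have size at most $1$. For the second, consider the swings ending at $t_{i-1}$ and $t_i$. Each is at least $|z^\theta_L-z^\theta_0|=L|\theta-\theta_0|$. One is a rise and the other a fall, so every change of slope enlarges one of them.

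For fixed $\theta$, the swings strictly increase. The vectors $S_{t_i}-S_{t_{i-1}}$ are therefore distinct. Their total length is at most $L$, so there are $O(L^{2/3})=O(\rho^2)$ of them. By (\ref{swing}), at most five slopes have a retained turning point with $w(t_i)\le\rho$. Such points thus contribute $O(\rho^2)$.

For $H=\rho,2\rho,4\rho,\ldots$ up to $2L$, let $E_H$ be the interval of those $t\in[L,2L)$ with $H<w(t)\le2H$. By (\ref{swing}), only $O(H/\rho)$ slopes have retained turning points in $E_H$, and each has at most $1+|E_H|/H$. The total is
\[
O\Bigl(\sum_H\frac{H+|E_H|}{\rho}\Bigr)=O(L/\rho)=O(\rho^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
There are $O(\rho^2\cdot\rho^6)$ small types with ${\rm den}(\theta)\le\rho$. For the others, choose $\bar p$ in $O(\rho^2)$ ways. For each $d\le\rho^3$ there are at most $d$ slopes with denominator $d$. For each of these there are $O(\rho^3/d)$ choices of $p\in\bar p+\mathbf Z(d,\theta d)$. This again gives $O(\rho^8)$.

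A term whose type is not $\rho$-small falls into one of three cases.

\emph{Case 1: ${\rm den}(\theta)\le\rho$.} Then $p$ is longer than $\rho^3$. Fractions with denominator at most $\rho$ are at least $\rho^{-2}$ apart. Translate them by a small irrational amount, in either direction, and apply Proposition~\ref{long}. This gives $O(n/\rho)$ terms.

\emph{Case 2: ${\rm den}(\theta)>\rho$, and all crossings of the corridor are longer than $\rho$.} Then $\rho<m$, and any two contacts of the corridor are more than $\rho$ apart. Cut $[0,m]$ into $O(n/\rho)$ intervals $W$ with at most $\rho$ elements each. By (i), an inner contact $x$ is the unique maximum or the unique minimum on its interval $W$. Proposition~\ref{pivot} allows at most two pairs $(\theta,x)$ for each $W$. Every crossing has an inner end, so by (ii) these corridors have $O(n/\rho)$ crossings in all. By Proposition~\ref{corridors}, a corridor has at most four times as many terms as crossings.

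\emph{Case 3: ${\rm den}(\theta)>\rho$, and the corridor has a crossing of length at most $\rho$.} Let $\bar p$ be the vector of that crossing, from bottom to top. It has the same height as $p$. So either ${\rm den}(\theta)>\rho^3$ or $p$ is longer than $\rho^3$.

Put $L=\rho^3/2\ge\rho$, and call the intervals $[jL,(j+1)L]$ \emph{blocks}. An interval longer than $\rho^3$ contains a block. Suppose that the corridor contains $g$ blocks. If ${\rm den}(\theta)>\rho^3$, any two contacts of the same kind enclose a block. Then $g\ge1$ and there are at most $2g+2$ contacts. Otherwise the terms in question are longer than $\rho^3$. Then again $g\ge1$, and at most $g$ crossings are that long. In both situations, Proposition~\ref{corridors} shows that the corridor supplies $O(g)$ terms to this case.

There are $O(n/\rho^3)$ blocks and $O(\rho^2)$ vectors $\bar p$. It remains to show that, over all slopes, only $O(1)$ active corridors contain a given block and have a crossing with a given vector $\bar p$.

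An \emph{occurrence} is a pair $(s,t)$ with $S_t-S_s=\bar p$. Order the occurrences by their left ends. Those contained in $I$ are consecutive in this order. Since $I$ contains $[jL,jL+\rho]$, they include the last occurrence starting at or before $jL$, or the first one starting after $jL$. Call these two occurrences \emph{nearest}. Every occurrence in $I$ has height $\beta-\alpha$, so its ends have the values $\alpha$ and $\beta$.

If $I$ contains two occurrences, then it contains a nearest one and a neighbor of it in the order. The slope $\theta$ is that of the chord joining their bottoms, which leaves at most three values. If $I$ contains only one occurrence, this is both nearest and a crossing. One of its ends $x$ is an inner contact, and Proposition~\ref{pivot} with $W=\{x\}$ leaves at most four values of $\theta$ in all. Finally, $\theta$ and a nearest occurrence in $I$ determine the corridor. So there are at most $14$ corridors.
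\end{proof}

\section{The Hidden Markov Model with Three States}

We prove Theorem~\ref{three} by treating the observation as a program and the three Viterbi values as registers. Computing with tropical automata is an old idea \cite{Kr}, and Elizalde and Woods \cite{EW} encode linear forms in observations of specially designed HMMs. The difficulty here is to use only three states and two letters, at a bounded cost per stored bit. It suffices to treat $k=3$ and $l=2$. Further letters need not be used, and further states can be given very negative emission scores.

Let $\lambda=(3-\sqrt5)/2=0.381\ldots$, so that $\lambda^2=3\lambda-1$. For the states $1,2,3$ and the letters $0,1$, take
\[
U=\begin{pmatrix}-5M&0&i^+-2M\\0&-5M&i^--2M\\o^+-2M&o^--2M&0\end{pmatrix},\qquad
V=\begin{pmatrix}0&M\\0&-M\\-\lambda/2&1/2\end{pmatrix}.
\]
Put $w_0=0$ and $w_t=\sigma_t-w_{t-1}$. Write the best scores of paths ending in the three states at time $t$ as
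\[
\gamma_1+w_tM,\qquad\gamma_2-w_tM,\qquad\gamma_3.
\]
For large $M$ we may start with $\gamma=0$ at time $0$. With $w=w_t$, the Viterbi recursion reads
\begin{align*}
\gamma_1'&=\max\bigl(\gamma_2,\ \gamma_3+o^++(w-2)M,\ \gamma_1+(2w-5)M\bigr),\\
\gamma_2'&=\max\bigl(\gamma_1,\ \gamma_3+o^--(w+2)M,\ \gamma_2-(2w+5)M\bigr),\\
\gamma_3'&=\max\bigl(\gamma_3,\ \gamma_1+i^++(w-2)M,\ \gamma_2+i^--(w+2)M\bigr)+v_{3\sigma_{t+1}}.
\end{align*}
We use only observations with $|w_t|\le2$. Once $n$, $i^\pm$ and $o^\pm$ are fixed, we take $M$ so large that terms with a negative multiple of $M$ never attain a maximum.

Let the \emph{register} $A$ be $\gamma_1$ at even times and $\gamma_2$ at odd times. Let $B$ be the other of the two, and let $C=\gamma_3$. When $|w|\le1$, the next letter leaves $A$ and $B$ unchanged and adds $-\lambda/2$ or $1/2$ to $C$. The registers interact only when $w=\pm2$.

\begin{prop}\label{machine}
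For every $x\in[0,2]^3$ one can choose $i^\pm,o^\pm$ with the following property. Suppose that $w=0$, $|A-B|\le14$ and $C\le\max(A,B)+30$. Let $j\in\{1,2,3\}$, and let $s=b\lambda-a\ge0$ with integers $a,b\ge0$. Then each of the operations
\[
A\leftarrow A+(x_j-s)_+,\qquad B\leftarrow B+(x_j-s)_+
\]
is performed by a word of length $O(1+a+b)$, and the operation
\[
B\leftarrow\max(B,\ A+x_3+\lambda/2)
\]
is performed by a word of bounded length. The words depend on the parity of the current time but not on $x$. Each leaves the other one of $A,B$ unchanged, and ends with $w=0$ and $C\le\max(A,B)+30$.
\end{prop}

\begin{proof}
Start from $w=0$. The words $0$ and $11$ return to $w=0$ and only add $-\lambda/2$ and $1$, respectively, to $C$. Along the words
\[
P=101101,\qquad Q=10100101
\]
the values of $w$ are $1,-1,2,-1,1,0$ and $1,-1,2,-2,2,-1,1,0$. Let $X$ be the register held in state $2$ when such a word begins, and let $Y$ be the other one of $A,B$. We call $X$ the \emph{source}. At $w=\pm2$, the recursion performs
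\[
C\leftarrow\max(C,X+i^\pm),\qquad Y\leftarrow\max(Y,C+o^\pm)
\]
simultaneously, before the next emission is added. Thus $W\in\{P,Q\}$ leaves $X$ unchanged, and its total effect is
\[
Y\leftarrow\max(Y,\ C+O_W,\ X+E_W),\qquad C\leftarrow\max(C+D_W,\ X+I_W).
\]
With $\delta=1-\lambda/2$, the constants are
\begin{gather*}
I_P=\delta+i^+,\qquad O_P=\delta+o^+,\qquad D_P=2-\lambda,\qquad E_P=-\infty,\\
I_Q=\delta+\max(i^+,\,i^--\lambda/2),\qquad O_Q=\delta+\max(o^+,\,o^--\lambda/2),\qquad D_Q=2-2\lambda .
\end{gather*}
The constant $E_Q$ comes from paths that pass from $X$ through $C$ to $Y$, so $E_Q\le I_Q+O_Q-D_Q$. Any values with $I_Q\ge I_P$ and $O_Q\ge O_P$ can be realized. We choose
\[
I_P=0,\qquad I_Q=x_2-x_3+2,\qquad O_P=x_3+\lambda/2-22,\qquad O_Q=x_1+\lambda/2-20.
\]
Then $E_Q\le-14$, so the term $X+E_Q$ has no effect while $|A-B|\le14$.

Begin each operation with $300$ or $301$ zeros. The choice of parity makes either $A$ or $B$ the next source. The zeros bring $C$ below $\min(A,B)-2$. The next word $W\in\{P,Q\}$ therefore just sets $C=X+I_W$. For $j=1,2,3$, respectively, continue with
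\[
P\,0\,(11)^{20+a}0^{2b}\,Q,\qquad Q\,0\,(11)^{20+a}0^{2b}\,P,\qquad P\,0\,(11)^{22+a}0^{2b}\,P .
\]
The middle part has odd length, so $X$ and $Y$ exchange roles in the last factor. Our choice of constants gives
\[
I_P+O_Q+20-\tfrac\lambda2=x_1,\qquad I_Q+O_P+20-\tfrac\lambda2=x_2,\qquad I_P+O_P+22-\tfrac\lambda2=x_3 .
\]
Hence the last factor replaces $X$ by $\max(X,\,X+x_j-s)$, as required.

For the third operation use $P\,(11)^{22}\,P$, with source $A$ in both factors. In all cases the final value of $C$ is at most $\max(A,B)+28$, because $I_W\le4$, $D_W\le2$ and $s\ge0$.
\end{proof}

We call the third operation a \emph{mark}. The plan is to make many marks optional, in such a way that each can be detected by a suitable choice of $x$.

\begin{proof}[Proof of Theorem~\ref{three}]
For $\varepsilon\in\{0,1\}^\nu$ put $s_\varepsilon=2\sum_{i\le\nu}\varepsilon_i\lambda^i$ and $T_\varepsilon=(s_\varepsilon,\,s_\varepsilon+2\lambda^\nu)$. Since $2\lambda<1$, these intervals lie in $[0,2]$, and $T_{\varepsilon0}$ and $T_{\varepsilon1}$ are disjoint subintervals of $T_\varepsilon$. The \emph{hat function}
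\[
\phi_\varepsilon(\xi)=(\xi-s_\varepsilon)_+-2(\xi-s_\varepsilon-\lambda^\nu)_++(\xi-s_\varepsilon-2\lambda^\nu)_+
\]
is positive on $T_\varepsilon$, vanishes elsewhere, and is at most $\lambda^\nu$. Put
\[
\psi_\nu=\sum_{\varepsilon\in\{0,1\}^\nu}(2\varepsilon_\nu-1)\,\phi_\varepsilon .
\]
On the intervals $T_\varepsilon$ with $\varepsilon\in\{0,1\}^r$, the functions $\psi_1,\ldots,\psi_r$ take all $2^r$ patterns of strict signs.

We have $\lambda^i=b_i\lambda-b_{i-1}$, where $b_0=0$, $b_1=1$ and $b_{i+1}=3b_i-b_{i-1}$. In particular $0\le b_i\le3^i$. So every breakpoint of $\psi_\nu$ has the form $b\lambda-a$ with nonnegative integers $a,b=O(3^\nu)$.

Let $\Phi$ be the total added to $A$ minus the total added to $B$ by the first two operations of Proposition~\ref{machine}. Four such operations add $\pm\phi_\varepsilon(x_j)$ to $\Phi$. Proceeding one hat at a time, a word of length $O(6^\nu)$ adds $\pm\psi_\nu(x_j)$ to $\Phi$.

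For $0\le t<8^r$, let $e_{1\nu},e_{2\nu},e_{3\nu}$ be the three bits of the $\nu$th octal digit of $t$, counted from the least significant one. Define
\[
\Phi_t(x)=\sum_{j=1}^3\sum_{\nu=1}^r e_{j\nu}\,\psi_\nu(x_j).
\]
For each $t$ we can choose $x$ so that $\psi_\nu(x_j)$ is positive when $e_{j\nu}=1$ and negative when $e_{j\nu}=0$. At this $x$, the value $\Phi_t$ is nonnegative and strictly larger than every other $\Phi_{t'}$.

Given $K\subseteq\{0,\ldots,8^r-1\}$, construct an observation $\sigma_K$ as follows. Lead $\Phi$ through the values $\Phi_0=0,\Phi_1,\ldots,\Phi_{8^r-1}$ and back to $0$, updating only the bits that change. On reaching $\Phi_t$, perform a mark if $t\in K$. Finish with at least $300$ zeros. The $\nu$th digit changes $8^{r-\nu+1}$ times, so the length required is
\[
O\Bigl(8^r+\sum_{\nu=1}^r8^{r-\nu}\,6^\nu\Bigr)=O(8^r).
\]
For large $n$ we can therefore take $8^r\ge cn$ and pad every $\sigma_K$ with zeros to length $n$.

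We check by induction that Proposition~\ref{machine} applies throughout. Put $\kappa=x_3+\lambda/2\in(0,3)$ and $Z=B-A+\Phi$. Initially $Z=0$. Additions leave $Z$ unchanged, and a mark replaces it by $\max(Z,\kappa+\Phi)$. Hats of the same level have disjoint supports, so $|\Phi|\le3\lambda/(1-\lambda)<2$ after each complete hat. In the middle of a hat, $|\Phi|\le6$. Hence $0\le Z\le5$ and $|A-B|\le11$ between operations, as needed.

At the end $\Phi=0$ and $w=0$, and the final zeros bring $C$ below $B$. Thus
\[
G_{\sigma_K}=B=A+\max\Bigl(0,\ \kappa+\max_{t\in K}\Phi_t(x)\Bigr),
\]
and the final value of $A$ does not depend on $K$. If $t\in K\setminus K'$, the point $x$ chosen for $t$ gives $G_{\sigma_K}>G_{\sigma_{K'}}$. So the $2^{8^r}$ observations have distinct Newton polytopes.
\end{proof}

All the observations $\sigma_K$ begin with the letter $0$. Deleting it gives a statement about semigroups.

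\begin{cor}
For some $c>0$ and all large $n$, there are at least $2^{cn}$ words of length $n$ in two letters, no two of which form an identity for tropical $3\times3$ matrices.
\end{cor}

\section{Summary: What a Newton Polytope Remembers}

The Newton polytope is the coarsest summary of an observation from which the Viterbi score can be recovered at all parameters. In this sense it is the tropical counterpart of a minimal sufficient statistic. For binary observations of length $n$, its worst-case size is now known up to a constant factor for every number of hidden states:
\[
\log N_{k,2}(n)=\begin{cases}\Theta(\log n)&\text{if }k=1,\\ \Theta(n^{8/9})&\text{if }k=2,\\ \Theta(n)&\text{if }k\ge3.\end{cases}
\]
With one state the polytope is a point, given by the letter counts. With two states it records the shapes of the bars at every slope, without their positions. The list of $2^n$ polytopes in \cite{PS} then shrinks to $\exp(\Theta(n^{8/9}))$ entries and no further. With three states the parameters can address linearly many positions one by one, and the list stays exponential.

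The remaining case is $k=2$ with $l\ge3$, which includes two-state models for DNA. The lower bound of Theorem~\ref{binary} holds there too. Our upper bound uses the planarity of the path, and we have not determined the order of growth for these alphabets.

\end{document}
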